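# A Dichotomy for Greedy Flows with Fixed Preference Orders

Claude

*Autonomous unpublished manuscript*

**Abstract** The greedy algorithm of Faigle, Kern and Peis ranks the generalized paths of a flow problem once and always augments along the first path that is not blocked. For ordinary networks, the Edmonds–Karp ranking makes it polynomial. We ask when a polynomial ranking exists. The ranking may depend in any way on the network and the objective, but it has to work for all lower and upper capacities. For networks assembled from a fixed finite set of linear node constraints, there are only two cases. If the constraints are all generalized conservation laws, or all proportionality conditions, then some ranking needs only polynomially many augmentations. For every other set there are networks with $m$ edges on which every ranking needs $2^{\Omega(m)}$ augmentations for suitable capacities, and every random ranking needs that many in expectation. For flows with $k$ different gain factors, a suitable ranking needs $m^{O(k)}$ augmentations, and the exponent must grow linearly with $k$. With unrestricted gains, there are networks on which every fixed ranking needs $2^{\Omega(m)}$. The lower bounds rest on a characterization: the number of augmentations is bounded independently of the capacities if and only if every initial segment of the ranking satisfies the elimination axiom of oriented matroids.

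**Keywords** Greedy algorithm · Circuit augmentation · Generalized flow · Oriented matroid · Dichotomy

## 1 Introduction

Let $E$ be a set of $m$ *edges* with a distinguished member $e^*$, and let $W\subseteq\mathbb R^E$ be a linear subspace. We call $f\in W$ a *flow* and $f_{e^*}$ its *value*. We study the problem

$$\max\{f_{e^*}\mid f\in W,\ l\le f\le u\}\tag{1}$$

with real *capacities* $l\le 0\le u$. If $W$ is the circulation space of a digraph and $e^*$ leads from the sink to the source, this is the max flow problem. Edmonds and Karp [5] solved it with polynomially many augmentations by preferring short paths. Their preference is fixed before the capacities are known. Faigle, Kern and Peis [7] asked which other structures admit such a rule.

**Paths and Greedy Augmentation** A nonzero vector of $W$ is *elementary* if its support is inclusionwise minimal. A *path* is an elementary vector of value 1. A *path system* for $W$ is a finite set $\mathcal P$ of flows of value 1 that contains all paths, and possibly further directions. If $A$ is the matrix with columns $\mathcal P$, the substitution $f=Ax$ gives the program $\max\{\mathbf 1^Tx\mid l\le Ax\le u\}$ of [7], except that we allow real entries.

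With respect to a feasible flow $f$, a vector $P$ is *blocked at* $e$ if $P_e>0$ and $f_e=u_e$, or if $P_e<0$ and $f_e=l_e$. It is *augmenting* if it is blocked nowhere. A *preference order* is a linear order $\prec$ on $\mathcal P$. The *greedy algorithm* starts with $f=0$ and repeats the following step as long as possible:

- (G) Take the $\prec$-first augmenting $P\in\mathcal P$ and replace $f$ by $f+\lambda P$, with $\lambda$ as large as the capacities permit.

Any other starting flow can be moved to $0$ by shifting the capacities. Our lower bounds use this freedom, so in general they have $l\ne0$. They also apply to the partial orders of [7], since a run for a linear extension is a legal run for the partial order.

**Networks** A *node type* is a subspace $T\subseteq\mathbb R^d$, and its coordinates are its *ports*. Let $\Gamma$ be a set of node types. A *$\Gamma$-network* consists of an edge set $E$ and a set of nodes. Every node has a type from $\Gamma$ and distinct edges attached to its ports, and every edge is attached to at most two nodes (compare the normal realizations of Forney [8]). The flows are the vectors whose restriction to each node lies in its type. The basic examples are

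$$\{(x,y,z)\mid x+y=z\},\qquad\{(x,y)\mid y=\gamma x\},\qquad\{(x,y,z)\mid x=y=z\}.$$

The first gives ordinary flows, the second introduces a gain factor, and the third forces equal flows.

We say that $T$ *copies* if $T$ has an elementary vector with at least three nonzero entries, and that $T$ *adds* if $T^\perp$ has one. A type that does not copy is defined by equations with disjoint supports, that is, by generalized conservation laws. A type that does not add is defined by equations in at most two variables, that is, by proportionality conditions. We call $\Gamma$ *mixed* if some member copies and some member adds.

**Questions** Three questions are raised in [7]. They ask when the greedy algorithm is optimal for all capacities, when it needs only polynomially many augmentations, and when it never raises a variable twice. The answers given there are sufficient conditions. We look for conditions that are also necessary. The second question is the main difficulty: a preference order is an arbitrary table of exponential size, which may be designed with full knowledge of $W$ and $e^*$.

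**Our Results** The main result is a dichotomy for finite sets $\Gamma$ (Theorem 7 in Sect. 5).

- If $\Gamma$ is not mixed, the paths of every $\Gamma$-network have a preference order with polynomially many augmentations for all capacities.
- If $\Gamma$ is mixed, there are $\Gamma$-networks on which every preference order on every path system needs $2^{\Omega(m)}$ augmentations for some capacities. The same holds in expectation for every random choice of the order.

Section 2 treats the first and the third question. For every linear order on a finite set of nonzero vectors, either no variable is ever raised twice, or the number of augmentations can grow linearly with the capacities. An elimination property decides which case occurs (Theorem 1).

In Sect. 3 we construct good orders by measuring the paths in another realization of the same oriented matroid (Theorem 2). For networks with $k$ different gains, this yields $m^{O(k)}$ augmentations (Theorem 3).

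Section 4 contains the lower bounds. For generalized max flow, the exponent of the best order grows linearly with the number of gains, and unrestricted gains can force $2^{\Omega(m)}$ augmentations under every order (Theorem 5). We also obtain ternary matrices that admit orders with a capacity-independent bound, but no polynomial one (Corollary 1).

The idea behind the lower bounds is the following. Zadeh's network [18] is slow if its paths are used in order of cost, but a preference order need not respect costs. So we take two copies and look at the profitable cycle that is ranked last. With its help we start a run in the other copy with a path that is ranked later still. An order that never steps backwards cannot open a profitable cycle after that, and so it has to follow the costs.

**Related Results** Ranking the paths by their $\ell_1$-norm is Bland's steepest descent rule. It never repeats a direction (see De Loera, Hemmecke and Lee [3]). Ekbatani, Natura and Végh [6] bound its number of steps by a polynomial in the dimensions and the circuit imbalance, extending the analysis of Goldberg and Tarjan [10]. Theorem 2 adapts this argument. The change of realization is essential for us, because the imbalance can be exponential already for the gains 1 and 2. Tardos and Wayne [15] exploit a small number of path gains in approximation algorithms, and Truemper [16] relates gains to costs by taking logarithms.

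The closest lower bounds are due to Black [2]. For each norm he constructs a linear program on which the steepest edge simplex rule is exponential, and he gives one program that works for all norms in which the unit vectors have length 1. In our bounds the matrix and the objective come first, the order is then chosen without restriction, and only the capacities depend on it. The obstruction lies in fixing the order: generalized max flow has a strongly polynomial algorithm [17], and all polyhedra have polynomial circuit diameter [12].

## 2 Path Systems and Admissible Orderings

For a vector $f$, let $f^+$ and $f^-$ be the sets of its positive and negative coordinates. Every $f\in W$ has a *conformal decomposition*: it is a sum of elementary vectors $g$ with $g^+\subseteq f^+$ and $g^-\subseteq f^-$ [14].

### 2.1 Optimality

The next proposition follows from classical facts. It explains our definition of a path system, and it shows that one has to leave the ternary matrices in order to get beyond the regular matroids of [7].

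**Proposition 1** *Let $\mathcal P$ be a finite set of flows of value 1.*

(i) *$\mathcal P$ contains all paths if and only if, for all capacities, every feasible flow without an augmenting member of $\mathcal P$ is optimal.*

(ii) *If all paths have entries in $\{-1,0,1\}$, then the connected component of $e^*$ in the matroid of $W$ is regular.*

*Proof* (i) If $f'$ is a better feasible flow than $f$, a conformal decomposition of $f'-f$ contains a multiple of an augmenting path. Conversely, let $P$ be a path. Choose the capacities $\pm1$ on its support and $0$ elsewhere. Then the zero flow is not optimal, and $P$ is the only augmenting flow of value 1.

(ii) A binary matroid that is representable over $\mathbb R$ is regular (see [13]). In a connected nonbinary matroid, every element lies in a $U_{2,4}$-minor [1]. So if the assertion fails, $e^*$ lies in such a minor. The minor is represented by a plane in $\mathbb R^4$ whose paths are restrictions of paths of $W$. On the line of vectors of value 1, the other three coordinates are nonconstant affine functions with distinct zeros, and these zeros are the three paths. The coordinate that vanishes at an outer one of the three points has two different nonzero absolute values at the other two. This is a contradiction. □

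### 2.2 Admissible Preferences

In this subsection, $\mathcal P\subseteq\mathbb R^E$ is any finite set of nonzero vectors.

**Definition 1** A linear order $\prec$ on $\mathcal P$ is *admissible* if for all $P,Q\in\mathcal P$ and $e\in E$ with $P_eQ_e<0$ there is some $R\in\mathcal P$ with

$$R\prec\max\{P,Q\},\qquad R_e=0,\qquad R^+\subseteq P^+\cup Q^+,\qquad R^-\subseteq P^-\cup Q^-.\tag{2}$$

We call $R$ an *eliminant* of $P$ and $Q$ at $e$.

In other words, every initial segment of the order satisfies the elimination axiom of oriented matroids. This property depends only on the signs of the vectors.

**Theorem 1** *Let $\prec$ be a linear order on $\mathcal P$.*

(i) *If $\prec$ is admissible, the vectors chosen in any run of the greedy algorithm are strictly increasing.*

(ii) *Otherwise there is some $c>0$ such that for every $U\ge1$, suitable capacities from $\{-U,0,1,U\}$ lead to at least $cU$ augmentations.*

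*Hence the following are equivalent: the order is admissible; no run raises a variable twice; the number of augmentations is bounded independently of the capacities.*

*Proof* (i) Let $P$ be chosen at the flow $f$, and let $Q$ be chosen next. Then $Q\ne P$. Suppose that $Q\prec P$. In this paragraph, blocking refers to $f$. Call $R$ *freed* if $P_eR_e<0$ for every edge $e$ at which $R$ is blocked. Then $Q$ is freed. Among the freed $R\prec P$, take one that is blocked at the fewest edges. Since the algorithm chose $P$, this $R$ is blocked at some $e$. Let $R'\prec P$ be an eliminant of $P$ and $R$ at $e$. Wherever $R'$ is blocked, its sign differs from that of the augmenting vector $P$, and so it equals that of $R$. Thus $R'$ is freed and is blocked at fewer edges than $R$, a contradiction.

(ii) Choose $P\prec Q$ and $e$ with $P_eQ_e<0$ but without an eliminant, and with $Q$ as early as possible. Then $\prec$ is admissible on $\mathcal X=\{R\mid R\prec Q\}$. Put $l_e=0$ and $u_e=1$. For $e'\neq e$, put $u_{e'}=U$ if $e'\in P^+\cup Q^+$, and $l_{e'}=-U$ if $e'\in P^-\cup Q^-$. All other capacities are $0$.

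Until one of the bounds $\pm U$ is reached, $P$ or $Q$ is augmenting. So the algorithm continues and chooses from $\mathcal X\cup\{Q\}$. It suffices to bound the length of these steps independently of $U$.

Let $\rho\ge1$ be the largest absolute ratio between two nonzero entries of a member of $\mathcal P$. Say that $R$ *points at* the upper bounds of the edges in $R^+$ and at the lower bounds of those in $R^-$. If $R$ points at a bound with slack at most $s$, then a step along $R$ changes each coordinate by at most $\rho s$. In particular, a step along $Q$ changes each coordinate by at most $\rho$.

Now consider a maximal sequence of consecutive steps from $\mathcal X$. By (i), it has at most $|\mathcal X|$ steps. At its start there is a set $B$ of bounds, each with slack at most $\rho$, such that every member of $\mathcal X$ points at some bound in $B$:

- If the sequence follows a step along $Q$, take the bounds that were tight before that step. They blocked all of $\mathcal X$.
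- If the sequence starts the run, take the two bounds of $e$ and all bounds equal to $0$. A member of $\mathcal X$ that points at none of them would be an eliminant.

Each step of the sequence multiplies the largest slack in $B$ by at most $1+\rho$. So no step changes a coordinate by more than $(1+\rho)^{|\mathcal P|}$, and we may take $c=(1+\rho)^{-|\mathcal P|}$. □

### 2.3 Examples of Admissible Orders

A compatible linear order on a conformal system in the sense of [7] is admissible, with the meet as eliminant. Another example is Bland's order.

**Lemma 1** *Every ordering of the paths of $W$ by nondecreasing $\ell_1$-norm is admissible.*

*Proof* If $P_eQ_e<0$, some convex combination $g$ of $P$ and $Q$ has $g_e=0$. It satisfies $\|g\|_1<\max\{\|P\|_1,\|Q\|_1\}$. In a conformal decomposition of $g$, the norms add up to $\|g\|_1$, and the values are nonnegative and add up to 1. So some summand is a positive multiple of a path $R$ with $\|R\|_1\le\|g\|_1$. This $R$ satisfies (2). □

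A path is determined by its support. So every space has a preference order with at most $2^m$ augmentations.

## 3 Running Time of Good Orders

The *circuit imbalance* $\kappa(W)$ is the largest absolute ratio between two nonzero entries of an elementary vector of $W$. Two spaces $W,W'\subseteq\mathbb R^E$ have *the same oriented matroid* if their elementary vectors have the same sign patterns. In this case, every path $P$ of $W$ has a unique counterpart $P'$ in $W'$ with the same signs.

A run in $W$ need not correspond to a run in $W'$. But the argument of [6, 10] can be carried out with the signs of the steps alone.

**Theorem 2** *Let $W$ and $W'$ have the same oriented matroid, and put $\kappa=\kappa(W')$. If the paths $P$ of $W$ are ordered by nondecreasing $\|P'\|_1$, then the greedy algorithm solves (1) with at most $m(1+m\kappa\ln(m\kappa))$ augmentations.*

*Proof* Let $\nu_i$ be the norm of the counterpart of the $i$-th chosen path. By Lemma 1 and Theorem 1, the sequence $(\nu_i)$ is nondecreasing. Since $1\le\nu_i\le m\kappa$, the theorem follows from the next claim.

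*Claim* If step $i+m$ exists, then $\nu_i\le(1-\frac1{m\kappa})\,\nu_{i+m}$.

*Proof of claim* Let $f$ be the flow before step $i$. By conformal decomposition, every $g\in W'$ that is blocked nowhere satisfies $\nu_ig_{e^*}\le\|g\|_1$. Linear programming duality therefore gives some $y\in\mathbb R^E$ with $y^Tg=\nu_ig_{e^*}$ for all $g\in W'$ and

$$y_e>1\ \Rightarrow\ f_e=u_e,\qquad y_e<-1\ \Rightarrow\ f_e=l_e.\tag{3}$$

Call a step along $P$ *aligned* if $y_eP_e>0$ on the whole support of $P$. Aligned steps move each coordinate $f_e$ only in the direction of the sign of $y_e$, so they preserve (3). Each of them brings a new coordinate to its bound in this direction. Hence there is a first step $j$ with $i\le j\le i+m$ that is not aligned.

The path $P$ of step $j$ is augmenting at a flow that satisfies (3). So $y_eP'_e\le|P'_e|$ for all $e$. Moreover, $y_{\hat e}P'_{\hat e}\le0$ for some $\hat e$ in the support of $P$. Thus

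$$\nu_i=y^TP'\le\nu_j-|P'_{\hat e}|\le\Big(1-\frac1{m\kappa}\Big)\nu_j\le\Big(1-\frac1{m\kappa}\Big)\nu_{i+m}.\qquad\square$$

### 3.1 Networks with Few Gains

In a *gain network*, a flow $f_e$ that enters the arc $e$ arrives as $\gamma_ef_e$, where $\gamma_e>0$. The conservation equations form a matrix with at most two nonzero entries per column. We treat all such matrices, with arbitrary signs.

**Theorem 3** *Let $W=\ker M$, where $M$ has $m\ge2$ columns, each with at most two nonzero entries, and these entries take $k\ge1$ different absolute values. Then for every $e^*$, the paths of $W$ have a preference order with $m^{O(k)}$ augmentations for all capacities.*

*Proof* We move all absolute values close to 1 without changing the oriented matroid.

Let $w\in\mathbb R^k$ list the logarithms of the absolute values. As in [9], we first replace $w$ by a small integer vector. Let $z$ range over the integer vectors with $\|z\|_1\le2m$. Consider the polyhedron of all $v$ with $z^Tv\ge1$ whenever $z^Tw>0$, and $z^Tv=0$ whenever $z^Tw=0$. It contains a multiple of $w$ and no line, so it has a vertex. By Cramer's rule, a positive multiple $w'$ of this vertex is integral with $\|w'\|_\infty\le\Delta:=(2m+1)^k$. For all our $z$, the numbers $z^Tw$ and $z^Tw'$ have the same sign.

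Put $\eta=1/(m\Delta)$. Obtain $M'$ from $M$ by replacing each entry $\pm\exp(w_i)$ with $\pm\exp(\eta w'_i)$.

Take a square submatrix of $M$, and expand its determinant along rows and columns with at most one nonzero entry as long as possible. Either the determinant vanishes because of the zero pattern, or we are left with a possibly empty matrix with exactly two nonzero entries in each row and column. The bipartite graph of that matrix is a disjoint union of cycles, and each cycle has two perfect matchings. So the determinant has the form

$$\pm\,\mu\prod_{C}(1\pm\rho_C),\tag{4}$$

where $C$ runs over these cycles. Here $\mu$ is a product of at most $m$ absolute values of entries, and $\rho_C$ is a quotient of two such products. The same expression holds for $M'$. Since $\ln\rho_C=z^Tw$ for one of our vectors $z$, corresponding subdeterminants of $M$ and $M'$ have the same sign. By Cramer's rule, $W$ and $W'=\ker M'$ have the same oriented matroid.

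It remains to bound $\kappa(W')$. The nonzero entries of an elementary vector with $r+1\ge2$ such entries are proportional, up to sign, to the maximal minors of an $r\times(r+1)$ submatrix of $M'$ of rank $r$. The bipartite graph of this submatrix is connected, because its kernel is spanned by a vector without zeros. It has $2r+1$ vertices and at most $2r+2$ edges, so it has at most two disjoint cycles. Thus (4) has at most two cycle factors.

For $M'$ we have $1/3\le\mu\le3$ and $\rho_C\le8$, and $\ln\rho_C$ is an integer multiple of $\eta$. So every nonzero cycle factor has absolute value between $\eta/2$ and $9$. Hence $\kappa(W')=O(m^2\Delta^2)$, and Theorem 2 applies. □

*Remark* Rescaling the variables would not suffice. Let two arcs be joined by two parallel routes of $n$ arcs each, one with gains 1 and one with gains 2. The ratio between the flows on the two arcs is $1$ in one elementary vector and $2^n$ in another. So the imbalance is at least $2^{n/2}$ under every scaling.

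## 4 Lower Bounds for All Orders

By Theorem 1, it suffices to treat admissible orders. We show that they can be forced to follow a prescribed sequence of steps.

### 4.1 Staircases and Their Doubles

Let $V\subseteq\mathbb R^F$ be a subspace with two linear functionals, the *input* $\alpha$ and the *output* $\beta$. A *generator* is a vector $h\in V$ with $\alpha(h)=0$ and $\beta(h)=1$ such that every $x\in V$ with $\alpha(x)=0$ and $\operatorname{supp}x\subseteq\operatorname{supp}h$ is a multiple of $h$.

**Definition 2** A *staircase* of length $L$ consists of capacities on $F$ and feasible points $x_0,\dots,x_L\in V$ such that the following holds for $j=1,\dots,L$.

- (S1) The difference $x_j-x_{j-1}$ is a positive multiple of an elementary vector $g_j$ of $V$ with $\alpha(g_j)=1$ and $0<\beta(g_j)<1$.
- (S2) Some coordinate in the support of $g_j$ moves from one of its bounds to the other in this step.
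- (S3) For every $e\in F\setminus\operatorname{supp}g_j$ there is some $h_{j,e}\in V$ with support in $\operatorname{supp}g_j\cup\{e\}$ and with $\alpha(h_{j,e})=0$ and $\beta(h_{j,e})=1$, which is blocked at $e$ with respect to $x_j$.

Each $h_{j,e}$ is a generator. Indeed, let $x\in V$ have input $0$ and support in $\operatorname{supp}g_j\cup\{e\}$. Subtracting a suitable multiple of $h_{j,e}$ leaves a multiple of $g_j$ with input $0$, which is the zero vector.

The *double* $D$ of $V$ consists of two copies of $V$, each of which can send its output to the other copy or to the objective. Its coordinates are two copies $F_1,F_2$ of $F$ and five further edges. Its vectors are written $[x,y]$ with $x,y\in V$. The vector $[x,y]$ equals $x$ on $F_1$ and $y$ on $F_2$, and its other entries are

$$p_1=\alpha(x),\quad p_2=\alpha(y),\quad q_1=\beta(x)-p_2,\quad q_2=\beta(y)-p_1,\quad e^*=q_1+q_2.\tag{5}$$

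If $h$ is a generator, then $[h,0]$ and $[0,h]$ are paths of $D$. We call them *generator paths*.

A space $W\subseteq\mathbb R^E$ *simulates* $D$ if $E$ contains the coordinates of $D$, including $e^*$, and there is a set $E_0$ of other edges such that restriction maps $\{f\in W\mid f|_{E_0}=0\}$ bijectively onto $D$. We then identify this subspace of $W$ with $D$. Under this identification, paths of $D$ are paths of $W$.

**Theorem 4** *Let $V$ have a staircase of length $L$, let $W$ simulate its double, and let $\mathcal P$ be a path system for $W$. For every generator path $K$ there are two choices of capacities with the following property. If $\prec$ is admissible and*

$$[h_{j,e},0]\preceq K\quad\text{and}\quad[0,h_{j,e}]\preceq K\qquad\text{for all }j,e,\tag{6}$$

*then one of the two choices leads to at least $L/2$ augmentations. In particular, every preference order on $\mathcal P$ needs at least $L/2$ augmentations for some capacities.*

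*Proof* The last assertion follows from the first. For an admissible order, let $K$ be the last of the paths $[h_{j,e},0]$ and $[0,h_{j,e}]$. For any other order, use Theorem 1(ii).

By symmetry we may assume that $K=[0,h]$. Consider the subspaces

$$D^+=\{[x,\alpha(x)h]\mid x\in V\},\qquad D^-=\{[x,0]\mid x\in V\}.$$

Each consists of all flows that vanish on a certain set of edges. For $D^+$ this set is $E^+=E_0\cup\{p_2,q_2\}\cup(F_2\setminus\operatorname{supp}h)$, and for $D^-$ it is $E^-=E_0\cup F_2$. Both subspaces contain all paths $[h_{j,e},0]$. Put

$$Z_j^+=\frac{[g_j,h]}{\beta(g_j)},\qquad Z_j^-=\frac{[g_j,0]}{\beta(g_j)-1}.$$

For $\sigma\in\{+,-\}$, the vector $Z_j^\sigma$ is the only flow of value 1 in $D^\sigma$ that vanishes on $N_j:=F_1\setminus\operatorname{supp}g_j$. In particular, it is a path.

*Claim 1* For every $j$, we have $K\prec Z_j^+$ or $K\prec Z_j^-$.

*Proof of claim* The two paths have opposite signs at $p_1$. Let $R$ be an eliminant at this edge. It vanishes on $E_0$, so $R=[x,y]$. The vector $x$ is a multiple of $g_j$ with input $0$, so $x=0$. The vector $y$ has input $0$ and support in $\operatorname{supp}h$, so it is a multiple of $h$. Since $R$ has value 1, we get $R=K$.

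*Claim 2* Suppose that $K\prec Z_j^\sigma$. If $R\in\mathcal P\cap D^\sigma$ is not blocked at any edge of $N_j$ with respect to $x_j$, then $Z_j^\sigma\preceq R$.

*Proof of claim* Take a counterexample $R\prec Z_j^\sigma$ with the fewest nonzero entries in $N_j$. Since $R\ne Z_j^\sigma$, we have $R_e\ne0$ for some $e\in N_j$. The path $[h_{j,e},0]$ is blocked at $e$ and $R$ is not, so they have opposite signs there. By (6), both precede $Z_j^\sigma$, and hence so does their eliminant $R'$ at $e$. It lies in $D^\sigma$ and vanishes at $e$. Its other nonzero entries in $N_j$ have the signs of $R$, because $h_{j,e}$ vanishes on $N_j\setminus\{e\}$. Thus $R'$ is a smaller counterexample.

We now define one choice of capacities for each $\sigma$. Let $f_j\in D^\sigma$ be the flow that equals $x_j$ on $F_1$. Use the staircase capacities on $F_1$ and $l=u=0$ on $E^\sigma$. On all other edges, use bounds so wide that every $f_j$ lies strictly between them. Put $j_0=\lceil L/2\rceil$. Start at $f_{j_0-1}$ if $\sigma=+$, and at $f_{j_0}$ if $\sigma=-$. As usual, the start is moved to $0$ by shifting the capacities.

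By Claim 1, we have $K\prec Z_{j_0}^\sigma$ for some $\sigma$. Suppose first that $\sigma=+$. Assume inductively that the algorithm is at $f_{j-1}$ and that $K\prec Z_j^+$. By (S1), the path $Z_j^+$ is augmenting. Every augmenting member of $\mathcal P$ satisfies the hypothesis of Claim 2, because $x_{j-1}$ and $x_j$ agree on $N_j$. So the algorithm chooses $Z_j^+$, and by (S2) it moves exactly to $f_j$. If $j<L$, then $Z_{j+1}^+$ is augmenting at $f_j$, and Claim 2 gives $K\prec Z_j^+\preceq Z_{j+1}^+$. Hence the algorithm uses $Z_{j_0}^+,\dots,Z_L^+$ in turn.

If $\sigma=-$, the same argument shows that it moves from $f_j$ to $f_{j-1}$ along $Z_j^-$ for $j=j_0,\dots,1$. In both cases there are at least $L/2$ steps. □

### 4.2 A Counting Network

Our staircases come from Zadeh's network [18]. We use the recursive form of Disser and Skutella [4], with an arbitrary radix $N\ge2$.

The digraph $H_0$ is a single arc $o=(a_0,b_0)$ of cost $0$. For $i\ge1$, the digraph $H_i$ arises from $H_{i-1}$ by adding vertices $a_i,b_i$ and, for $r=0,\dots,N-1$, the *pair* $(i,r)$ of arcs

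$$(a_i,a_{i-1}),\ (b_{i-1},b_i)\quad\text{if $r$ is even},\qquad(a_i,b_{i-1}),\ (a_{i-1},b_i)\quad\text{if $r$ is odd}.$$

Both arcs of this pair have cost $rc_i$, where

$$c_i>2(N-1)\sum_{s<i}c_s\qquad(i\ge1).\tag{7}$$

Routes and cycles may traverse an arc backwards, and then its cost counts negatively. Let the arcs have arbitrary positive gains. A *flow in $H_i$* is a real vector on the arcs that is conserved, with these gains, at all vertices except $a_i$ and $b_i$.

**Lemma 2** *There are upper capacities on $H_k$, with lower capacities $0$, and feasible flows $0=x_0,x_1,\dots,x_L$ with $L=N^k$ such that the following holds for every $j\ge1$.*

(i) *The step $x_j-x_{j-1}$ sends flow from $a_k$ to $b_k$ along a route $\Pi_j$ that visits every vertex once. It moves $o$ from one bound to the other.*

(ii) *For each $i$, the part $\Pi_j^i$ of $\Pi_j$ inside $H_i$ is a route between $a_i$ and $b_i$. For $i\geq 1$ it consists of $\Pi_j^{i-1}$ and one pair $(i,r)$.*

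(iii) *Every arc $e$ outside $\Pi_j$ is at one of its bounds. The cycle in $\Pi_j+e$ has negative cost when it is traversed in the direction that is blocked at $e$.*

*Proof* In $H_0$, give $o$ the capacity 1 and fill it in one step. The sequence for $H_i$ has phases $r=0,\dots,N-1$. Phase $r$ runs through the sequence for $H_{i-1}$, forwards if $r$ is even and backwards if $r$ is odd. A forward step carries flow from $a_{i-1}$ to $b_{i-1}$, and a backward step carries it the other way. In either case, we restore conservation at these two vertices by raising the flow on both arcs of the pair $(i,r)$. The capacities of these arcs are defined as their flows at the end of the phase. This gives (i) and (ii).

Inside $H_i$, step $j$ is a step of some phase $r$, performed forwards or backwards. The pairs $(i,r')$ with $r'<r$ are saturated during this step, and those with $r'>r$ are empty. Let $e$ belong to a pair $(i,r')$ with $r'\ne r$. Its cycle contains the arc of the pair $(i,r)$ that has the same end in $\{a_i,b_i\}$, and these two arcs are traversed in opposite senses. In the blocked direction, they contribute $-|r-r'|c_i$. The rest of the cycle is empty or equal to $\Pi_j^{i-1}$, whose cost is less than $c_i$ in absolute value by (7). □

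### 4.3 Generalized Max Flow

The *generalized max flow problem* is problem (1) for a gain network in which flow is conserved at all vertices except the sink, and $e^*$ is the only arc at the sink.

**Theorem 5** *For all $k\ge1$ and $N\ge2$ there is a generalized max flow network with $O(kN^2)$ arcs, whose gains take $k+2$ rational values in $[\frac12,1]$, such that every preference order on every path system needs at least $N^k/2$ augmentations for some capacities.*

For $N=2$, the bound is $2^{\Omega(m)}$. For fixed $k$ it is $\Omega(m^{k/2})$, so the exponent in Theorem 3 is optimal up to a constant factor.

*Proof* Put $t_i=(4N)^{i-k-2}$, $\theta_i=1-t_i$ and $c_i=-\ln\theta_i$. Then $t_i\le c_i\le2t_i$. This implies (7), and it shows that the cost $c(\Pi_j)$ is less than $1/8$ in absolute value. Give $o$ the gain 1, and give the arcs of the pair $(i,r)$ the gain $\theta_i^r$. A route or cycle of cost $c$ then multiplies flow by $\exp(-c)$.

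Let $V$ be the space of flows in $H_k$. Let $\alpha$ be twice the net outflow at $a_k$, and let $\beta$ be the net inflow at $b_k$. We check that Lemma 2 provides a staircase. The flow $g_j$ along $\Pi_j$ with input 1 is elementary, and its output is $\exp(-c(\Pi_j))/2\in(0,1)$. So (S1) and (S2) hold.

For (S3), take the cycle from Lemma 2(iii) and let $v$ be its last vertex on $\Pi_j$. Then $v\ne a_k$. Sending flow from $v$ around the cycle creates a surplus at $v$. Forward this surplus along $\Pi_j$ to $b_k$ and scale the output to 1. The result is $h_{j,e}$.

The double (5) is again a gain network. Take two copies of $H_k$ and a new vertex $t$. The arc $p_i$ has gain $1/2$ and leads from $b_k$ in copy $3-i$ to $a_k$ in copy $i$. The arc $q_i$ has gain 1 and leads from $b_k$ in copy $i$ to $t$. The arc $e^*$ has gain 1 and leads from $t$ to the sink.

Finally, subdivide each arc of a pair $(i,r)$ with $r\ge2$ into $r$ arcs of gain $\theta_i$. The resulting network simulates the double, and Theorem 4 applies. □

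*Remark* The capacities used here for admissible orders can be chosen with polynomial encoding length. Indeed, each $x_j$ is a sum of at most $N^k$ vectors whose nonzero entries have the form $\pm\prod_i\theta_i^{s_i}$ with $|s_i|<N$, and $K$ is an elementary vector of the network. Together with Theorem 1(ii), this also excludes bounds that are polynomial in the encoding length.

### 4.4 Random Orders

Theorem 4 leaves exponentially many candidates for $K$. To treat random orders, we need a staircase for which a short list of candidates suffices.

Take $H_k$ with $N=2$, all gains equal to 1, and $c_i=2\cdot8^{i-1}$. Then (7) holds, and $|c(\Pi_j^i)|<8^i$. For $0\le i<k$, add two *chords* $(a_i,b_i)$ and $(b_i,a_i)$ of cost $8^i$. They have capacities $[0,1]$ and carry no flow in any $x_j$. Let $V$ be the space of $a_k$–$b_k$ flows in this digraph. Let $\alpha(x)$ be the net outflow at $a_k$, and put

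$$\beta(x)=\tfrac12\big(\alpha(x)-8^{-k}c(x)\big),\tag{8}$$

where $c(x)$ is the cost of $x$.

Every negative cycle, suitably scaled, is a generator. The signed incidence vector $g_j$ of $\Pi_j$ has input 1 and output in $(0,1)$. A backward chord of level $i$ forms a negative cycle with $\Pi_j^i$, which we call a *chord cycle* of level $i$. These cycles and those of Lemma 2(iii) give (S3). So we have a staircase of length $2^k$. Let $D_k$ be its double. It has $O(k)$ coordinates.

**Theorem 6** *Let $W$ simulate $D_k$, and let $\mathcal P$ be a path system for $W$. For every probability distribution on the preference orders of $\mathcal P$, there are capacities for which the expected number of augmentations is $\Omega(2^k/k)$.*

*Proof* If an order that is not admissible has positive probability, Theorem 1(ii) makes the expectation arbitrarily large. So assume that this is not the case.

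Call a cycle *short* if it is negative and has at most four arcs. The degrees are bounded, so there are $O(k)$ short cycles.

*Claim* Let $\prec$ be admissible, and let $K$ be the last of the generator paths of short cycles, taken over both copies. Then (6) holds.

*Proof of claim* Fix one copy and identify its negative cycles with their generator paths. Suppose that a chord splits a cycle $C$ into two negative cycles $C_1,C_2$, which traverse the chord in opposite directions. Their eliminant at the chord is a circulation supported on $C$, so it equals $C$. Hence $C\prec\max\{C_1,C_2\}$.

We show by induction on the level that every chord cycle is $\preceq K$. At level $0$ it is short. At level $i\ge1$, split it by the chord of level $i-1$ that points in the direction in which $\Pi_j^{i-1}$ is traversed. One part is a chord cycle of level $i-1$. The other has four arcs and cost at most $2c_i+8^{i-1}-8^i<0$, so it is short.

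In the same way, the cycle of Lemma 2(iii) for an arc of a pair $(i,r')$ splits into a chord cycle of level $i-1$ and a triangle of cost $8^{i-1}-c_i<0$. This proves the claim.

By Theorem 4, there is now a list of $O(k)$ choices of capacities such that every admissible order needs at least $2^{k-1}$ augmentations for one of them. Averaging over the list proves the theorem. □

*Remark* Regard $p_1$ and $p_2$ as return arcs. Then (1) for $D_k$ is a min cost circulation problem with two side constraints, namely the bounds on $q_1$ and $q_2$. Without side constraints, the mean cost order is polynomial [10].

The same example gives a lower bound within the ternary model of [7].

**Corollary 1** *There is a $\{-1,0,1\}$-matrix with $O(k)$ rows whose columns have an admissible order, while every order of its columns needs at least $2^{k-1}$ augmentations for some capacities.*

*Proof* Take as columns the sign vectors of the paths of $D_k$. They have the same admissible orders as the paths, and one exists by Lemma 1. Orders that are not admissible are covered by Theorem 1(ii). For an admissible order, choose $K$ with (6). The two claims in the proof of Theorem 4 carry over, since they concern only signs. On $F_1$, the sign vector of $Z_j^\sigma$ equals $\sigma g_j$. So with sufficiently wide bounds outside $F_1\cup E^\sigma$, the run again visits the points $x_j$ in turn. □

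## 5 The Dichotomy

It remains to simulate $D_k$ with an arbitrary mixed set of node types. Encoding linear equations by sums and equal flows is an idea of Itai [11].

A *gadget* for a subspace $S\subseteq\mathbb R^d$ is a $\Gamma$-network with $d$ *terminal* edges, each attached to only one node, and a set of other edges that are *closed*. We require that restriction to the terminals maps the flows that vanish on the closed edges bijectively onto $S$.

**Lemma 3** *If $\Gamma$ is mixed, then $D_k$ is simulated by a $\Gamma$-network with $O(k)$ edges. The constant depends only on $\Gamma$.*

*Proof* We first build a gadget for $x=y=z$. Let $g$ be an elementary vector of a type in $\Gamma$ with $g_1,g_2,g_3\ne0$. Close the ports outside its support. The remaining flows of such a node are the multiples of $g$. With only ports $i$ and 1 as terminals, the node multiplies by $g_1/g_i$. Attaching such multipliers to ports 2 and 3 of another such node gives the gadget.

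Next we build a gadget for $x+y=z$. Let $T\in\Gamma$, and let $y$ be an elementary vector of $T^\perp$ whose support $S$ has at least three elements. The vectors of $T^\perp$ supported in $S$ are the multiples of $y$. So the projection of $T$ to $\mathbb R^S$ is the hyperplane orthogonal to $y$. Choose a set $J$ of ports outside $S$ such that the kernel of this projection restricts bijectively onto $\mathbb R^J$. After closing $J$, the projection is a bijection onto the hyperplane.

Now close all but three ports of $S$. This gives a gadget for $x_3=\lambda_1x_1+\lambda_2x_2$ with $\lambda_1,\lambda_2\ne0$. Closing one more port and reading the gadget backwards gives multipliers by $1/\lambda_1$ and by $1/\lambda_2$. Attaching them to the first two terminals yields the sum.

Finally, $D_k$ can be described by $O(k)$ equations of the forms $x+y=z$ and $x=0$, with auxiliary variables that are determined by the coordinates of $D_k$. This is clear for the conservation equations and for the inputs, since the degrees are bounded. In (8) we have

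$$8^{-k}c(x)=\sum_{i=0}^{k-1}8^{i-k}s_i,$$

where $s_i$ is the total flow on the chords of level $i$ plus twice the total flow on the pair $(i+1,1)$. Horner's rule evaluates this sum with $O(k)$ additions and halvings, and a halving is an equation $z'+z'=z$. The equations (5) need $O(1)$ further additions.

Use one sum gadget for each addition and a closed edge for each equation $x=0$. Distribute every variable to its occurrences by a chain of gadgets for $x=y=z$, keeping one terminal as the edge of the variable itself. With $E_0$ as the set of closed edges, this network simulates $D_k$. □

**Theorem 7** *Let $\Gamma$ be a finite set of node types. There is a constant $c>0$, depending only on $\Gamma$, for which the following holds.*

(i) *If $\Gamma$ is not mixed, then for every $\Gamma$-network with $m\ge2$ edges and every $e^*$, the paths have a preference order under which the greedy algorithm finds an optimal flow with at most $m^c$ augmentations, for all capacities.*

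(ii) *If $\Gamma$ is mixed, then for every sufficiently large $m$ there is a $\Gamma$-network with at most $m$ edges and an edge $e^*$ with the following property. For every path system and every probability distribution on its preference orders, there are capacities for which the expected number of augmentations is at least $2^{cm}$.*

*Proof* Part (ii) follows from Lemma 3 and Theorem 6.

For (i), suppose first that no member of $\Gamma$ copies. Write $T\in\Gamma$ as the kernel of a matrix in reduced row echelon form. A column with two nonzero entries would give an elementary vector with at least three nonzero entries. So each column has at most one nonzero entry. Every edge is attached to at most two nodes, and hence the flow space is the kernel of a matrix with at most two nonzero entries per column. These entries come from a finite set that depends only on $\Gamma$. Now Theorem 3 applies. (If the matrix is zero, there is just one path.)

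Suppose next that no member adds. Each $T^\perp$ is spanned by its elementary vectors, so the flow space is defined by equations in at most two variables. Join two edges if they occur in a common equation. The flow space is the direct sum of its restrictions to the resulting components, and each restriction has dimension at most 1. So there is at most one path, and one augmentation suffices.

In both cases, the final flow is optimal by Proposition 1. □

By Sect. 2.3, the bound in (ii) is optimal up to the value of $c$.

## 6 Open Problems

Our lower bounds concern orders that must work for all capacities $l\le0\le u$. Does generalized max flow have a polynomial preference order if only runs from the zero flow with $l=0$ are considered? Such an order need not be admissible.

Two side constraints suffice to make every order for min cost circulation exponential. We do not know the answer for max flow with a single budget constraint.

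Finally, one may ask whether Theorem 2 has a converse. Suppose that a minor-closed class of spaces has polynomial preference orders for every choice of $e^*$. Must its oriented matroids have realizations of polynomial circuit imbalance?
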